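# RISK GROUPS WITHOUT LATENT HETEROGENEITY: A PHASE TRANSITION IN THE LATENT CURE RATE MARKER MODEL

Claude

*Autonomous unpublished manuscript*

> The latent cure rate marker (LCRM) model explains cure rates through finitely many latent risk groups. We determine which groups its posterior finds when the data follow an ordinary promotion time cure regression, which has none. We assume bounded follow-up, bounded covariates of which one is continuous and affects the cure rate, and a piecewise exponential baseline with fixed, correctly specified cut points. An LCRM model can fit such data in only two ways. It can cut the range of the true cure rate into thin slices, or it can send its baseline hazard to zero and use its groups to count tumor cells. Take gamma priors for the group means, an untruncated Poisson prior for the number of groups, and a prior density proportional to $\exp(-b|t|^\alpha)$ for the logit coefficients. Then the posterior slices if $\alpha<1/2$ and counts if $\alpha>1/2$, which includes normal priors. Up to factors $n^{o(1)}$, its contraction rate is exactly $n^{-2/(5+2\alpha)}$ in the first case and $n^{-1/3}$ in the second. If the number of groups has a fixed and sufficiently large upper bound, the posterior counts for every $\alpha$.

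**1. Introduction.** In a promotion time cure model, a patient leaves treatment with a Poisson number of tumor cells and relapses when the first of them becomes detectable [Yakovlev and Tsodikov (1996)]. Chen, Ibrahim and Sinha (1999) took the Poisson mean to be log-linear in the covariates. Kim, Xi and Chen (2009), hereafter KXC, replaced this regression with a mixture. In their LCRM model the mean takes one of $G$ values, and a multinomial logistic regression selects the value for each patient. For 1235 men treated by radical prostatectomy, their posterior for $G$ favored three groups, in agreement with the low, intermediate and high-risk categories used in the clinic.

To interpret such a finding, one needs to know what the method reports when there are no groups. Suppose that the regression which the LCRM model was meant to improve upon is in fact correct. It is natural to expect that the fitted groups will approximate the true cure rate by an ever finer grid, so that they are at worst a harmless discretization.

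We show that this is not what happens under priors of the form used by KXC. Assume bounded follow-up and covariates, one continuous covariate that affects the cure rate, and fixed and correct cut points for the baseline hazard. If the number of groups is unrestricted, the fitted baseline hazard collapses at the rate $n^{-1/3+o(1)}$. After rescaling, a patient's group mean acquires the distribution of his *number of tumor cells*. With at least the probability that he has such cells, up to a vanishing error, he is placed in a group whose cure rate is $\exp(-n^{1/3+o(1)})$. The expected grid does appear if the logit coefficients have sufficiently heavy prior tails, and we locate the tail exponent at which the posterior changes from one behavior to the other.

The closest earlier work is on misspecified mixtures. Cai, Campbell and Broderick (2021) proved, under general conditions, that the posterior number of components diverges when the truth is a limit of finite mixtures but is not one itself. Their theorem gives no rate and does not describe the components. Guha, Ho and Nguyen (2021) bounded the contraction rate of the mixing measure in misspecified location mixtures with compact parameter spaces. For multinomial logit weights, Jiang and Tanner (1999) and Norets (2010) gave approximation bounds, and Norets and Pati (2017) gave upper bounds on posterior contraction for conditional densities. Bariletto et al. (2026) obtained nearly parametric rates for correctly specified mixtures of experts. Here we obtain matching upper and lower exponents for the contraction rate and describe the components that the posterior selects. To our knowledge, neither these rates nor the transition between two latent structures has been established before.

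Section 2 introduces the models and shows that there are only two ways to imitate the regression. Section 3 determines which one the posterior chooses. Consequences for predictive classification are given in Section 4, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

**2. The models.**

2.1. *Preliminary.* Let $x\in\mathbb R^p$ be the covariate vector and put $z=(1,x')'$. As in the data analysis of KXC, the same covariates enter both parts of the model. Fix $0=s_0<s_1<\cdots<s_J=\infty$, and let $H_\lambda$ be the cumulative hazard with slope $\lambda_j>0$ on $(s_{j-1},s_j]$. Under the LCRM model, a patient belongs to group $g=k$ with probability

$$
\pi_k(x)=\exp\{z'\phi_k-\psi(x)\},\qquad \psi(x)=\log\sum_{l=1}^G\exp(z'\phi_l), \tag{1}
$$

where $\phi_k=(\phi_{k0},\ldots,\phi_{kp})'$ and $\phi_G=0$. A patient in group $k$ has a Poisson number of cells with mean $\theta_k$, where $0<\theta_1<\cdots<\theta_G$. The cells cause relapse at independent times with cumulative hazard $e^{x'\beta}H_\lambda$. With $\xi=(G,\beta,\theta,\phi,\lambda)$, the survival function is

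$$
S_\xi(y|x)=\sum_{k=1}^G\pi_k(x)\exp\big(-\theta_k[1-\exp\{-e^{x'\beta}H_\lambda(y)\}]\big). \tag{2}
$$

The cure rate marker of group $k$ is $e^{-\theta_k}$.

The data are generated from the model without groups,

$$
S_*(y|x)=\exp\big(-m(x)[1-\exp\{-e^{x'\beta_*}H_{\lambda_*}(y)\}]\big),\qquad m(x)=e^{\gamma_0+x'\gamma}. \tag{3}
$$

This is the PHPH model [Broët et al. (2001) and Tsodikov (2002)]. For $\beta_*=0$ it is the model of Chen, Ibrahim and Sinha (1999). We write $N$ for the true number of cells and $P_j(x)=e^{-m(x)}m(x)^j/j!$ for its distribution.

The data $D_{obs}$ consist of $n$ independent copies of $(y,\nu,x)$. Here $y$ is the minimum of the relapse time and a censoring time $U$, and $\nu$ indicates relapse. Two conditions are in force throughout.

(C1) Given $x$, censoring is independent of relapse and $U\le\tau<\infty$. There are $t_0\in(0,s_1]$ and $c_0>0$ such that $P(U\ge t_0|x)\ge c_0$ for all $x$.

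(C2) All covariates lie in $[-R,R]$. The conditional density of $x_1$ given the other covariates is bounded by a constant, and $\gamma_1\ne0$.

The other covariates may be discrete. Let $d_x(\xi)$ be the Hellinger distance between the laws of $(y,\nu)$ given $x$ under (2) and (3), normalized as the $L_2$ distance between root densities. Put $d(\xi)^2=E\,d_x(\xi)^2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $\xi$, $x$ or an upper bound imposed on $G$.

2.2. *Slicing and counting.* There is an obvious way to approximate (3) by (2). Keep $\beta_*$ and $\lambda_*$, place the $\theta_k$ on a fine grid, and make $\pi_k(x)$ concentrate on grid points near $m(x)$.

There is also a less obvious way. Write $H_*=e^{x'\beta_*}H_{\lambda_*}(y)$. Conditioning on $N$ displays (3) as a discrete frailty model [see, e.g., Caroni, Crowder and Kimber (2010)],

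$$
S_*(y|x)=\sum_{j\ge0}P_j(x)e^{-jH_*},\qquad P_j(x)\propto\exp\{j(\gamma_0+x'\gamma)-\log j!\}.
$$

The Poisson weights have exactly the multinomial logit form (1). Moreover, if $\beta=\beta_*$, $\lambda=\delta\lambda_*$ and $\theta_k\approx(k-1)/\delta$, the $k$th survival curve in (2) tends to $e^{-(k-1)H_*}$ as $\delta\to0$. A group with very many slow cells thus imitates a patient with exactly $k-1$ ordinary cells.

To make these descriptions precise, let

$$
\rho(x)=\frac{\lambda_1e^{x'\beta}}{\lambda_{*1}e^{x'\beta_*}}
$$

be the ratio of the fitted to the true initial hazard of one cell. Call two random variables $V_1,V_2$ *$\eta$-close* if they can be coupled so that $E\min(|V_1-V_2|,1)^2\le\eta$. Given $x$, draw $g$ from (1). We say that

- $\xi$ *slices* at $x$ with accuracy $\eta$ if $\{\rho(x)-1\}^2\le\eta$ and $\theta_g$ is $\eta$-close to the constant $m(x)$;
- $\xi$ *counts* at $x$ with accuracy $\eta$ if $\rho(x)\le\eta$ and $\rho(x)\theta_g$ is $\eta$-close to $N$.

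For small $\eta$ these properties are mutually exclusive. The first theorem shows that no other approximation exists.

THEOREM 1. *Assume* (C1) *and* (C2). *There are $C$ and $\epsilon_0>0$ with the following property. For every $\xi$, every $x$ and every $\epsilon\in(0,\epsilon_0]$, if $d_x(\xi)\le\epsilon$, then $\xi$ either slices or counts at $x$ with accuracy*

$$
\eta=\epsilon\exp\Big\{\frac{C\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\}. \tag{4}
$$

No bound on $G$ or on any parameter is required. It is important that $\eta=\epsilon^{1-o(1)}$, since a loss in this exponent would leave a gap between the upper and lower bounds of Section 3. We also record an immediate consequence of the definition. If $\xi$ counts at $x$ with accuracy $\eta$, then

$$
P_j(x)>4\eta\quad\Longrightarrow\quad|\rho(x)\theta_k-j|<1/2\ \text{ for some }k. \tag{5}
$$

For small $\eta$, the case $j=1$ gives $\theta_G\ge1/\{2\rho(x)\}\ge1/(2\eta)$.

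**3. The prior and posterior distributions.** We give $G$ a Poisson prior, conditioned either on $G\ge1$ (the *untruncated* prior) or on $1\le G\le G_{\max}$ (the *truncated* prior). Given $G$, the blocks $\beta,\lambda,\theta,\phi$ are independent. The vector $\beta$ has a fixed nondegenerate normal prior, and the $\lambda_j$ have independent, fixed, proper gamma priors. The density of $\theta$ is proportional to

$$
\prod_{k=1}^G\theta_k^{a_k-1}e^{-b_k\theta_k},\qquad0<\theta_1<\cdots<\theta_G,
$$

where $a_k$ and $b_k$ may depend on $G$ but stay in a fixed compact subset of $(0,\infty)$. The coefficients $\phi_{kl}$, $k<G$, are independent with density proportional to $\exp(-b|t|^\alpha)$, where $b,\alpha>0$. KXC used the truncated prior with $\alpha=2$.

We denote the prior by $\Pi$. A statement holds *a posteriori* if its posterior probability tends to one in probability under (3). The *share* of a set $\mathcal K$ of groups is $E\sum_{k\in\mathcal K}\pi_k(x)$, the expectation being over $x$. Put

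$$
\kappa=\min(1,\alpha+1/2),\qquad r=\frac1{2+\kappa}=\max\Big(\frac13,\frac2{5+2\alpha}\Big).
$$

THEOREM 2. *Assume* (C1) *and* (C2), *and use the untruncated prior. There is a constant $C_0$ such that, with $A_n=\exp(C_0\log n/\log\log n)$, the following statements hold a posteriori.*

(i) *For every $\alpha>0$, we have $n^{-r}/A_n\le d(\xi)\le A_nn^{-r}$.*

(ii) *Suppose that $\alpha>1/2$. Outside a set of covariate values of probability at most $1/\log n$, $\xi$ counts with accuracy $A_nn^{-1/3}$, and $\rho(x)\ge n^{-1/3}/A_n$. The number of groups with $\theta_k\ge n^{1/3}/A_n$ lies between $\{1/3-o(1)\}\log n/\log\log n$ and $A_n^2$.*

(iii) *Suppose that $\alpha<1/2$. Outside a set of covariate values of probability at most $1/\log n$, $\xi$ slices with accuracy $A_nn^{-r}$. Some set of at most $A_nn^{r/2}$ groups has share at least $1-1/\log n$. Every set of at most $n^{r/2}/A_n$ groups has share at most $1/\log n$.*

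The exceptional sets may depend on $\xi$. Note that $A_n=n^{o(1)}$, so that in case (iii) the effective number of risk groups is $n^{1/(5+2\alpha)+o(1)}$.

The threshold comes from comparing two prior costs. Counting with error $\epsilon$ requires group means of order $1/\epsilon$, and so has log prior probability about $-1/\epsilon$. Slicing with error $\epsilon$ requires about $\epsilon^{-1/2}$ groups with logit slopes of order $1/\epsilon$, and so has log prior probability about $-\epsilon^{-1/2-\alpha}$. The posterior chooses the cheaper of the two.

When $G$ is bounded, the cost of the coefficients eventually becomes irrelevant and only the approximation error matters. Counting is then far more economical, because Poisson probabilities decay factorially.

THEOREM 3. *Assume* (C1) *and* (C2), *and let $\alpha>0$. There are $C$ and $K_0$ such that, for the truncated prior with any fixed $G_{\max}=K\ge K_0$, the following holds a posteriori. Outside a set of covariate values of probability at most $2^{-K}$, $\xi$ counts with accuracy $C^K/K!$. Moreover, $G\ge K-CK/\log K$.*

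**4. Posterior predictive classification.** The two regimes give very different answers to a patient who asks for his cure rate marker. If $\xi$ slices at $x$, then $e^{-\theta_g}$ is close to the true cure rate $e^{-m(x)}$. If $\xi$ counts at $x$ with accuracy $\eta$, the coupling in the definition gives

$$
P_\xi\{e^{-\theta_g}\le e^{-1/(2\eta)}\mid x\}\ge1-e^{-m(x)}-4\eta. \tag{6}
$$

Under the untruncated prior with normal logit coefficients, $\eta=n^{-1/3+o(1)}$. A positive fraction of the population is then assigned to groups that have essentially no chance of cure, although $e^{-m(x)}$ is bounded away from zero.

For continuous covariates, a single cell count can be attached to each group. Let $j_k$ be the integer nearest to $\theta_k\lambda_1/\lambda_{*1}$. Pool the predictive probabilities of KXC over groups with the same count,

$$
\hat p(j|x)=E\Big[\sum_{k:\,j_k=j}\pi_k(x)\,\Big|\,D_{obs}\Big],\qquad j=0,1,\ldots.
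$$

THEOREM 4. *In the setting of Theorem* 2(ii), *suppose in addition that $x$ has a bounded joint density. Then $\|\beta-\beta_*\|\le n^{-1/6+o(1)}$ a posteriori, and*

$$
\int\sum_{j\ge0}|\hat p(j|x)-P_j(x)|\,dP(x)\to0\qquad\text{in probability}.
$$

Thus the pooled predictive probabilities of the risk groups converge to the Poisson probabilities of carrying $0,1,2,\ldots$ tumor cells.

**5. Discussions.** In both regimes of Theorem 2 the fitted distribution of the observed data is consistent. What depends on the prior is the meaning of the groups. In particular, well-separated markers with membership probabilities that vary smoothly in the covariates are not in themselves evidence of latent differences in the Poisson mean. They are also what the counting approximation produces.

Our results are asymptotic, and we have not made $K_0$ explicit. They therefore do not show that the three groups found by KXC, with $G_{\max}=5$, are spurious. They also concern the posterior for $G$ rather than selection by LPML or DIC. Two questions remain open. At $\alpha=1/2$ we have the contraction rate but not the regime. In the counting regime of Theorem 2, (6) bounds the fitted overall cure rate from above by $e^{-m(x)}+o(1)$, but we have not determined whether it is consistent.

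Fixing the cut points matters. Suppose that $\beta_*=0$, so that $S_*=e^{-m(x)F(y)}$ for a distribution function $F$. For any $a>0$, let $\theta_g/a$ be Poisson with mean $m(x)/(1-e^{-a})$, and put $\tilde F=-a^{-1}\log\{1-(1-e^{-a})F\}$. Then $E\exp\{-\theta_g\tilde F(y)\}=S_*(y|x)$. With an unrestricted baseline, the regression is therefore exactly a mixture with logit weights on the equally spaced means $0,a,2a,\ldots$. The semiparametric extension suggested by KXC would need a separate analysis.

## APPENDIX: PROOFS OF THEOREMS

The first lemma uses polynomials that vanish on the support of the target distribution. This is a classical device in moment problems; see Wu and Yang (2020) for its use with mixtures. For an integer $K\ge3$, put $I_j=[j-1/2,j+1/2)$ and

$$
\Delta(u)=\min\{1,\operatorname{dist}(u,\{0,\ldots,K-1\})\}.
$$

LEMMA A.1. *Let $N$ be Poisson with mean $m$ in a fixed compact subset of $(0,\infty)$, and fix $T\in(0,1]$. If $X\ge0$ satisfies $|Ee^{-tX}-Ee^{-tN}|\le\epsilon$ for $0\le t\le T$, then*

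$$
E\Delta(X)^2+\max_{j<K}|P(X\in I_j)-P(N=j)|\le C^K(\epsilon+1/K!).
$$

PROOF. Put $\delta=T/(2K)$ and $v(u)=(1-e^{-\delta u})/\delta$. A polynomial $f$ in $v(u)$ of degree at most $2K$ is a linear combination of functions $e^{-tu}$ with $t\in[0,T]$. Let $\|f\|$ be the sum of the absolute values of its coefficients in this form. Then $|Ef(X)-Ef(N)|\le\epsilon\|f\|$, and $|f|,|f'|,|f''|\le\|f\|$ on $[0,\infty)$. The norm is submultiplicative and $\|v-v(j)\|\le4K/T$. Also, $0<v'\le1$ on $[0,\infty)$ and $v'\ge e^{-1/2}$ on $[0,K]$.

Let $\omega(u)=\prod_{j<K}\{v(u)-v(j)\}/K!$. Then $\|\omega^2\|\le(4K/T)^{2K}/K!^2\le C^K$. At nonnegative integers, $|\omega(i)|\le\binom iK$. Hence

$$
E\omega(N)^2\le E\Big\{\binom NK2^N\Big\}=\frac{e^m(2m)^K}{K!}.
$$

If $u\ge0$ lies in $I_j$ with $j<K$, then $|u-i|\ge|j-i|/2$ for $i\ne j$, so

$$
|\omega(u)|\ge e^{-K/2}2^{-K}\frac{j!(K-1-j)!}{K!}|u-j|\ge c^K\Delta(u).
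$$

Since $\omega$ increases beyond $K-1$, the bound $|\omega|\ge c^K\Delta$ holds on all of $[0,\infty)$. This proves the bound on $E\Delta(X)^2$.

For $j<K$, define the Lagrange and Hermite polynomials

$$
\ell_j=\prod_{i<K,\,i\ne j}\frac{v-v(i)}{v(j)-v(i)},\qquad f_j=\ell_j^2\Big[1-\frac{2\ell_j'(j)}{v'(j)}\{v-v(j)\}\Big].
$$

We have $\|\ell_j\|\le(4K/T)^{K-1}e^{K/2}/\{j!(K-1-j)!\}\le C^K$, and hence $\|f_j\|\le C^K$. For $i<K$, $f_j(i)=1\{i=j\}$ and $f_j'(i)=0$. Taylor's theorem on each $I_i$, together with $\Delta\ge1/2$ beyond $K-1/2$, gives $|f_j-1_{I_j}|\le C^K\Delta^2$ on $[0,\infty)$. Take expectations under $X$ and under $N$, and use $E\Delta(N)^2=P(N\ge K)\le m^K/K!$. $\square$

PROOF OF THEOREM 1. Fix $x$ and suppress it. Let $N'$ be the number of cells under $\xi$. Put $Q_j=P(N'=j)$, $X=\rho N'$ and $V=\rho\theta_g$. Given $g$, the variable $X$ has mean $V$ and variance $\rho V$.

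For $y\le t_0$ and $t=\lambda_{*1}e^{x'\beta_*}y$, we have $S_\xi(y)=Ee^{-tX}$ and $S_*(y)=Ee^{-tN}$. By (C1), the $L_1$ distance between the two relapse densities on $[0,t_0]$ is at most $2d_x(\xi)/c_0$. So Lemma A.1 applies, with $2\epsilon/c_0$ in place of $\epsilon$ and with $T$ independent of $x$.

Choose the least $K$ with $K!\ge1/\epsilon$. Then $K\sim\log(1/\epsilon)/\log\log(1/\epsilon)$, and the bound in the lemma is at most $\eta_0=C^K\epsilon$. We may assume that $P(N\ge K)\le\eta_0$. It suffices to prove the dichotomy with accuracy $CK\eta_0$. Let $c_1=\inf_xP_1(x)>0$ and $\rho_0=\min(80^{-2},c_1/32)$. Take $\epsilon_0$ so small that $\eta_0\le c_1/4$, which gives $P(X\in I_1)\ge3c_1/4$.

*Case 1: $\rho\le\rho_0$.* If $V\notin[1/4,2]$, Chebyshev's inequality gives $P(X\in I_1|g)\le8\rho$. Hence $P(V\in[1/4,2])\ge c_1/2$.

Condition on a group with $V\in[1/4,2]$. Each value of $N'$ has probability at most $\theta_g^{-1/2}\le2\sqrt\rho$. With $a=1/160$, the set $\{u\in[0,4]:\Delta(u)\le a\sqrt\rho\}$ contains at most $5(2a/\sqrt\rho+1)$ multiples of $\rho$. The probability that $X$ lies in this set is therefore at most $20a+10\sqrt\rho\le1/4$. Also, $P(X>4|g)\le1/2$. Thus $E\{\Delta(X)^2|g\}\ge a^2\rho/4$. Averaging over $g$ yields $\rho\le C\eta_0$.

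If $V\le K$, then $E\{(X-V)^2|g\}\le K\rho$. If $V>K$, Chebyshev's inequality gives $P(X<K-1/2|g)\le4K\rho$, so that $P(V>K)\le4\eta_0+4K\rho$. Consequently $E\min(|X-V|,1)^2\le CK\eta_0$.

Let $[X]$ be the index $j$ with $X\in I_j$. Then $E(X-[X])^2\le\eta_0$, and the total variation distance between $[X]$ and $N$ is at most $(K+1)\eta_0$. A maximal coupling of $[X]$ and $N$ now shows that $V$ is $CK\eta_0$-close to $N$. So $\xi$ counts.

*Case 2: $\rho>\rho_0$.* The event $X\in I_1$ forces $\rho<3/2$ and $1\le N'\le n_0$, where $n_0=\lceil3/(2\rho_0)\rceil$. Choose a constant $B$ such that a Poisson variable with mean above $B$ is at most $n_0$ with probability at most $c_1/4$. If $\theta_g\le B$, then $P(N'\ge1|g)\le e^BP(N'=1|g)$. Hence $Q_1\ge c_1e^{-B}/2$.

Since $Q_1\Delta(\rho)^2\le\eta_0$ and $\rho_0<\rho<3/2$, we obtain $(\rho-1)^2\le C\eta_0$. For small $\epsilon_0$ it follows that $\{X\in I_j\}=\{N'=j\}$ for $j=0,1$. Thus $|Q_j-P_j|\le\eta_0$ for these $j$.

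The function $f(u)=1-e^{-u}(1+u)$ satisfies $f(u)\ge\min(|u|,1)^2/(2e)$ on $\mathbb R$. Furthermore,

$$
Ef(\theta_g-m)=1-e^m\{(1-m)Q_0+Q_1\}=e^m\{(1-m)(P_0-Q_0)+P_1-Q_1\}\le C\eta_0.
$$

So $\xi$ slices. $\square$

The next lemma shows that slicing requires many large logit coefficients.

LEMMA A.2. *Let $\eta$ be sufficiently small. Suppose that $\xi$ slices with accuracy $\eta$ on a set $\mathcal E$ of covariate values of probability $w\ge C\sqrt\eta$. Then*

(a) *at least $cw\eta^{-1/2}$ groups satisfy $|\phi_{k1}|\ge cw^2/\eta$;*

(b) $\sup_{\mathcal E}\psi\ge cw^3/\eta$.

PROOF. By (C2) and Fubini's theorem, some line parallel to the $x_1$-axis meets $\mathcal E$ in a set of length at least $cw$. We work on this line, with coordinate $u$. There $|m(u)-m(u')|\ge c|u-u'|$. Choose $\delta=C\sqrt\eta$ so that $|u-u'|\ge\delta$ implies $|m(u)-m(u')|>8\sqrt\eta$. A maximal $\delta$-separated subset of $\mathcal E$ on the line provides points $u_0<\cdots<u_{4l}$, with gaps $\delta_i=u_i-u_{i-1}\ge\delta$ and $l\ge cw\eta^{-1/2}$.

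The sets $\mathcal K_i=\{k:|\theta_k-m(u_i)|\le4\sqrt\eta\}$ are disjoint. By Markov's inequality, $\mathcal K_i$ has probability at least $15/16$ at $u_i$. It therefore has probability at most $1/16$ at each neighboring point. Define the convex function

$$
\psi_i(u)=\log\sum_{k\in\mathcal K_i}e^{z'\phi_k}=\psi(u)+\log P(g\in\mathcal K_i|u).
$$

Let $D_i$ be the slope of the chord of $\psi$ over $[u_{i-1},u_i]$. Since $\log15>1$, the chord of $\psi_i$ over $[u_{i-1},u_i]$ has slope at least $D_i+1/\delta_i$. Its chord over $[u_i,u_{i+1}]$ has slope at most $D_{i+1}$. Every chord slope of $\psi_i$ lies between the least and the greatest $\phi_{k1}$ with $k\in\mathcal K_i$. Thus, whenever the indices are in range,

$$
D_{i+1}-D_i\ge1/\delta_i,\qquad\max_{k\in\mathcal K_i}\phi_{k1}\ge D_i,\qquad\min_{k\in\mathcal K_i}\phi_{k1}\le D_{i+1}.
$$

The gaps sum to at most $2R$, so the Cauchy–Schwarz inequality gives $D_{i+l}-D_i\ge l^2/(2R)$.

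If $D_{2l}\ge0$, then $D_i\ge l^2/(2R)$ for $i\ge3l$. Each of $\mathcal K_{3l},\ldots,\mathcal K_{4l-1}$ then contains a group with $\phi_{k1}\ge l^2/(2R)$, and $\psi(u_{4l})-\psi(u_{3l})\ge\delta l^3/(2R)$.

If $D_{2l}<0$, then $D_i\le-l^2/(2R)$ for $i\le l$. Each of $\mathcal K_0,\ldots,\mathcal K_{l-1}$ then contains a group with $\phi_{k1}\le-l^2/(2R)$, and $\psi(u_0)-\psi(u_l)\ge\delta l^3/(2R)$.

Both assertions follow, since $\phi_G=0$ implies $\psi\ge0$. $\square$

We turn to the prior mass near the truth. Put $H=e^{x'\beta}H_\lambda(y)$, and let $\dot H$ be its derivative in $y$. Apart from a factor free of the parameters, the likelihoods of one observation are

$$
f_\xi=\sum_k\pi_k(x)(\theta_k\dot He^{-H})^\nu e^{-\theta_k(1-e^{-H})},
$$

$$
f_*=(m\dot H_*e^{-H_*})^\nu e^{-m(1-e^{-H_*})}=\sum_{j\ge0}P_j(x)(j\dot H_*)^\nu e^{-jH_*},
$$

with $0^0=1$. For $y\le\tau$, $f_*$ is bounded away from zero and infinity. Let $\mathcal B(\epsilon)$ be the set of $\xi$ with $|\log(f_\xi/f_*)|\le\epsilon$ for all $x$, $\nu$ and $y\le\tau$.

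We use the following fact about the prior for $\theta$. Under independent gamma distributions, the event $\theta_1<\cdots<\theta_G$ has probability between $(c/G)^G$ and 1. The lower bound follows by placing $\theta_k$ in $(1+(k-1)/G,\,1+k/G)$.

LEMMA A.3. (a) *For all large $K$, the set $\mathcal B(C^K/K!)$ contains a nonempty open set of parameters with $G=K$.*

(b) *Under the untruncated prior, $-\log\Pi\{\mathcal B(\epsilon)\}\le\epsilon^{-\kappa}\{\log(1/\epsilon)\}^C$ for all small $\epsilon$.*

PROOF. *Counting construction.* Take $G=K$ and a small $\delta>0$. Define $\bar\phi_k$ by

$$
z'\bar\phi_k=(k-K)\log m(x)+\log\{(K-1)!/(k-1)!\}.
$$

Consider the parameters for which $0<\theta_k-(k-1)/\delta<1$ for every $k$, and for which $(\beta,\log\lambda,\phi)$ is within $\delta$ of $(\beta_*,\log(\delta\lambda_*),\bar\phi)$ in every coordinate. Uniformly on this set,

$$
\pi_k=\{1+O(\delta)\}\frac{P_{k-1}}{P(N<K)},\qquad\delta\theta_k=k-1+O(\delta),
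$$

$$
\frac{1-e^{-H}}\delta=H_*+O(\delta),\qquad\frac{\dot He^{-H}}\delta=\dot H_*+O(\delta).
$$

The factor multiplying $\pi_k$ in $f_\xi$ therefore differs from $\{(k-1)\dot H_*\}^\nu e^{-(k-1)H_*}$ by $O(\delta k^2)$. Summing over $k$ and bounding the Poisson tail gives $|f_\xi-f_*|\le C\delta+C^K/K!$. The choice $\delta=1/K!$ proves (a).

With $K=\lceil\log(1/\delta)\rceil$, the set lies in $\mathcal B(C\delta)$. Minus the logarithm of its prior probability is at most

$$
C\{K^2/\delta+K(K\log K)^\alpha+K\log(1/\delta)\}\le C\delta^{-1}\log^2(1/\delta).
$$

*Slicing construction.* We use Gaussian-shaped weights, as in Norets and Pati (2017). Put $u=\log m(x)$, and choose $R'$ with $|u|\le R'$. Let $u_1<\cdots<u_G$ be the multiples of $\sqrt\delta/\log(1/\delta)$ in $[-R'-1,R'+1]$. Set

$$
\bar\theta_k=e^{u_k},\qquad z'\bar\phi_k=\{u(u_k-u_G)-(u_k^2-u_G^2)/2\}/\delta.
$$

The resulting weights $\bar\pi_k$ are proportional to $\exp\{-(u_k-u)^2/(2\delta)\}$.

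Apply the Poisson summation formula to their zeroth, first and second moments about $u$ on the full grid. The nonzero frequencies carry factors at most $\exp\{-2\pi^2\log^2(1/\delta)\}$. The omitted grid points are at distance at least 1 from $u$. Both contributions are smaller than any power of $\delta$. Hence

$$
\sum_k\bar\pi_k(u_k-u)=O(\delta),\qquad\sum_k\bar\pi_k(u_k-u)^2=O(\delta).
$$

A second-order Taylor expansion in $\log\theta$ gives $|f_\xi-f_*|\le C\delta$ at $(\beta_*,\bar\theta,\bar\phi,\lambda_*)$.

This bound and the ordering of $\theta$ both persist when each coordinate moves by at most $\delta$. We have $G\le C\delta^{-1/2}\log(1/\delta)$ and $|\bar\phi_{kl}|\le C/\delta$. Minus the logarithm of the prior probability of this box is therefore at most

$$
CG\{\delta^{-\alpha}+\log(1/\delta)\}\le C\delta^{-1/2-\alpha}\log(1/\delta).
$$

Taking the better construction proves (b). $\square$

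The last lemma follows Ghosal, Ghosh and van der Vaart (2000) and Walker (2004). Excluding sets of small prior mass in order to bound a posterior rate from below is the method of Castillo (2008).

LEMMA A.4. *Suppose that $\epsilon_n\le1$, $n\epsilon_n^2\ge n^c$ and $\Pi\{\mathcal B(\epsilon_n)\}\ge e^{-n\epsilon_n^2}$ for large $n$. Put $M=n\epsilon_n^2\log^2n$ and*

$$
\mathcal F_n=\Big\{\xi:\ \max\Big(G,\ \sum_k\theta_k,\ \sum_{k,l}|\phi_{kl}|^\alpha,\ \|\beta\|,\ \max_j|\log\lambda_j|\Big)\le M\Big\}.
$$

*Let $\bar\epsilon_n=\epsilon_n\log^2n$ for the untruncated prior, and $\bar\epsilon_n=\epsilon_n$ for a fixed truncated prior. Then $\xi\in\mathcal F_n$ and $d(\xi)\le5\bar\epsilon_n$ a posteriori.*

PROOF. Let $L(\xi)$ be the likelihood ratio of the sample with respect to the truth. On $\mathcal B(\epsilon_n)$, the variable $\Lambda=\log(f_\xi/f_*)$ satisfies $-E\Lambda=E(e^\Lambda-1-\Lambda)\le\epsilon_n^2$ and $|\Lambda|\le\epsilon_n$. The inequalities of Jensen and Chebyshev give

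$$
\int L\,d\Pi\ge e^{-3n\epsilon_n^2} \tag{A.1}
$$

with probability at least $1-1/(n\epsilon_n^2)$. Since $EL(\xi)=1$, a set of prior probability at most $e^{-4n\epsilon_n^2}$ has posterior probability tending to zero.

The complement of $\mathcal F_n$ is such a set for large $n$. Indeed, with $M_0=\lceil n\epsilon_n^2\rceil$, we have $\Pi(G>M_0)\le e^{-cM_0\log M_0}$. Given $G\le M_0$, the prior expectation of $\exp(c\sum\theta_k+c\sum|\phi_{kl}|^\alpha)$ is at most $(CG)^G\le e^{CM_0\log n}$, so Markov's inequality controls these two sums. The remaining constraints fail with probability at most $Ce^{-cM}$.

Next, take two parameters with the same $G$ whose coordinates $(\beta,\theta,\phi,\log\lambda)$ differ by at most $\delta\le1$. Their laws are within $C\delta$ in total variation. To see this, couple first the group, then the number of cells, and then the relapse time. For the last step, if two hazards have ratio in $[e^{-a},e^a]$ and the first has cumulative hazard $H$, both densities dominate $e^{-a}\dot H\exp(-e^aH)$, which has integral $e^{-2a}$.

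Cubes of side $n^{-2}$ therefore partition $\mathcal F_n$ into cells of Hellinger diameter at most $\bar\epsilon_n$. There are at most $e^{CM\log n}$ cells for the untruncated prior, and polynomially many in $n$ for a fixed truncated prior. In both cases there are at most $e^{n\bar\epsilon_n^2}$.

Suppose that a cell $A$ contains a point with $d>5\bar\epsilon_n$. Hellinger balls are convex, so every mixture over $A$ has distance at least $4\bar\epsilon_n$ from the truth. Its affinity with the truth is then at most $1-8\bar\epsilon_n^2$. Conditioning successively on the observations gives

$$
E\Big(\int_AL\,d\Pi\Big)^{1/2}\le e^{-8n\bar\epsilon_n^2}.
$$

Sum over these cells, using subadditivity of the square root, and apply (A.1). $\square$

PROOF OF THEOREM 2. Write $a_n\preceq b_n$ if $a_n\le b_n\exp(C\log n/\log\log n)$ for large $n$, where $C$ does not depend on $\xi$ or $C_0$. Since $1-2r=\kappa r$, Lemma A.3(b) allows us to apply Lemma A.4 with $\epsilon_n=n^{-r}(\log n)^C$. Then $M\preceq n^{\kappa r}$ and $\bar\epsilon_n\preceq n^{-r}$. It suffices to prove the assertions, for large $n$, for every $\xi\in\mathcal F_n$ with $d(\xi)\le5\bar\epsilon_n$. The upper bound in (i) is immediate.

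For $\xi\in\mathcal F_n$ and small $\eta$, statement (5) and Lemma A.2(a) give

$$
M\ge1/(2\eta)\qquad\text{if $\xi$ counts with accuracy $\eta$ at some }x, \tag{A.2}
$$

$$
M\ge cw^{1+2\alpha}\eta^{-1/2-\alpha}\qquad\text{if it slices with accuracy $\eta$ with probability at least }w\ge C\sqrt\eta. \tag{A.3}
$$

Suppose that $d(\xi)\le n^{-r}/A_n$. Then $d_x(\xi)\le2n^{-r}/A_n$ with probability at least $3/4$. On this set Theorem 1 applies with $\eta\preceq n^{-r}/A_n$. Either (A.2) or (A.3) gives $M\ge c\eta^{-\kappa}$, and hence $A_n^\kappa\preceq1$. This is false for large $C_0$, which proves (i).

From now on, let $w=(\log n)^{-2}$, and let $\eta$ be given by (4) with $\epsilon=5\bar\epsilon_n\log n$. Then $n^{-r}\le\eta\preceq n^{-r}$. Let $\mathcal C$ and $\mathcal S$ be the sets of $x$ at which $\xi$ counts and slices, respectively, with accuracy $\eta$. Markov's inequality and Theorem 1 give $P(\mathcal C\cup\mathcal S)\ge1-w$.

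*Part* (ii). Here $M\preceq n^{1/3}$ and $\alpha+1/2>1$. So (A.3) gives $P(\mathcal S)<w$, and therefore $P(\mathcal C)\ge1-2w$. On $\mathcal C$, statement (5) gives $\rho(x)\ge1/(2\theta_G)\ge1/(2M)$.

Since $P_j(x)\ge c^{j+1}/j!$, we have $P_j(x)>4\eta$ for all $j\le\{1/3-o(1)\}\log n/\log\log n$. By (5), each such $j\ge1$ has its own group, and that group has $\theta_k\ge1/(2\eta)\ge n^{1/3}/A_n$. The upper bound on the number of these groups follows from $\sum\theta_k\le M\le A_nn^{1/3}$.

*Part* (iii). Here $\kappa<1$, so (A.2) shows that $\mathcal C$ is empty. Hence $P(\mathcal S)\ge1-w$. Put $B=cw^3/(2\eta)$, with $c$ as in Lemma A.2(b). By that lemma, the set $\{x\in\mathcal S:\psi(x)\le B\}$ has probability less than $w$.

Let $\mathcal K$ consist of the groups with $\sup_xz'\phi_k>B/2$. Each has a coefficient of absolute value at least $cB$, so

$$
|\mathcal K|\le CMB^{-\alpha}\preceq n^{(\kappa-\alpha)r}=n^{r/2}.
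$$

Wherever $\psi(x)>B$, the other groups have total probability at most $Me^{-B/2}\le w$. Thus $\mathcal K$ has share at least $1-3w$.

Conversely, put $a=\sqrt\eta\log n$. Markov's inequality on $\mathcal S$ gives $P\{|\theta_g-m(x)|>a\}\le2w$. By (C2), $m(x)$ has a bounded density. Any set $\mathcal K$ of groups therefore has share at most

$$
2w+\sum_{k\in\mathcal K}P\{|m(x)-\theta_k|\le a\}\le2w+C|\mathcal K|a.
$$

This is at most $1/\log n$ if $|\mathcal K|\le n^{r/2}/A_n$ and $C_0$ is large. $\square$

PROOF OF THEOREM 3. Let $\epsilon=C^K/K!$ be as in Lemma A.3(a). The set $\mathcal B(\epsilon)$ has positive prior probability, which does not depend on $n$. Lemma A.4 with $\epsilon_n=\epsilon$ therefore gives $d(\xi)\le5\epsilon$ a posteriori.

For such $\xi$, we have $d_x(\xi)\le5\cdot2^K\epsilon$ outside a set of probability at most $4^{-K}$. Apply Theorem 1 with this bound, whose negative logarithm is at most $K\log K$. The resulting accuracy $\eta$ is at most $C^K/K!$, after enlarging $C$. Since $G\le K$, Lemma A.2(a) shows that $\xi$ slices with probability at most $CK\sqrt\eta$. For large $K$, it thus counts outside a set of probability at most $4^{-K}+CK\sqrt\eta\le2^{-K}$.

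Finally, $P_j(x)\ge c^K/j!$ for $j<K$, and $K!/j!\ge(K/2)^{K-j}$ for $K/2\le j\le K$. Hence $P_j(x)>4\eta$ for every $j\le K-C'K/\log K$, provided that $C'$ is large. By (5), these values of $j$ require distinct groups. $\square$

PROOF OF THEOREM 4. Keep the notation of the proof of Theorem 2(ii). Since $P_1(x)\ge c_1$, for every $x\in\mathcal C$ some group satisfies $|\rho(x)\theta_k-1|\le C\sqrt\eta$. This group has $\theta_k\ge1/(2\eta)$, and there are at most $2M\eta$ such groups.

With probability at least $1/2$, the variable $x'(\beta-\beta_*)$ therefore lies in a union of at most $2M\eta$ intervals of length $C\sqrt\eta$. If $\beta\ne\beta_*$, its density is at most $C/\|\beta-\beta_*\|$, because $x$ has bounded support and a bounded density. It follows that

$$
\|\beta-\beta_*\|\le CM\eta^{3/2}\preceq n^{-1/6}.
$$

Consequently, $\rho(x)\lambda_{*1}/\lambda_1\to1$ uniformly in $x$. In the coupling that defines counting, $\rho(x)\theta_g-N\to0$ in probability, and $N$ is tight. Thus $j_g=N$ with probability tending to one, uniformly over $x\in\mathcal C$ and over $\xi\in\mathcal F_n$ with $d(\xi)\le5\bar\epsilon_n$. Since $P(\mathcal C)\to1$, integrating over $x$ and then over the posterior completes the proof. $\square$
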